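# Too Many Factors: The Factor Graphical Lasso without Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Factor Graphical Lasso (FGL) removes principal components from a sample covariance matrix, fits a sparse precision matrix to the residuals, and recombines the two parts. Its theory assumes light tails, weak dependence and a correctly estimated number of factors. We show that giving up the last assumption allows one to give up the first two, because surplus principal components act as a trimming rule. For any fixed tail index $\nu<4$ we find the error of FGL as a function of the number of components, with a lower bound that holds for every penalty and matches up to a logarithm. Suppose the number of assets is comparable to the sample size $T$. For $\nu<2$ the true number of factors gives an inconsistent estimator, while $\sqrt T$ components give the rate $T^{-1/4}$. For $2<\nu<4$ the rate improves from $T^{2/\nu-1}$ to $T^{-\nu/8}$, and the portfolio attains the oracle out-of-sample variance. One data-driven rule achieves these rates. It also covers panels of random walks, which behave like Cauchy returns.

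## 1 Introduction

Minimum-variance weights are a function of the precision matrix of returns. Lee and Seregina (2020) estimate this matrix by the Factor Graphical Lasso, which applies a graphical model to principal component residuals. As for POET (Fan, Liao and Mincheva, 2013), the theory of FGL uses exponential tails and mixing. For elliptical returns the authors switch to a robust variant. However, in their simulation with Student returns on 4.2 degrees of freedom, the unmodified FGL estimates the weights better than the robust one. They also let the number of components grow with the sample. These two features suggest a question: *how heavy can the tails be before the unmodified FGL breaks down, and does the answer depend on the number of components it removes?*

The usual response to heavy tails is to replace the sample covariance matrix. Fan, Liu and Wang (2018) use rank-based estimators under fourth moments. He et al. (2022) and Cen, Yan and Cho (2026) estimate elliptical factor models without moments, and Feng (2026) surveys this area. Shah et al. (2020) set all nonzero sample eigenvalues to one, which is informative only when the dimension exceeds $T$. The sample covariance matrix itself converges at a rate set by an effective sample size (Zhou, 2014), and this size stays bounded for Cauchy returns and for random walks.

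A second literature studies an overestimated number of factors. A bounded surplus can be harmless (Moon and Weidner, 2015; Fan and Liao, 2022; Liao et al., 2026), although it can damage covariance estimation (Barigozzi and Cho, 2020). Unit roots (Onatski and Wang, 2021) and heavy elliptical tails (Hu et al., 2025) are known to create spurious factors, and the latter paper develops a procedure to discard them. In this literature the surplus is something to tolerate or to avoid. We know of no result showing that it is needed.

In this paper we show that the spurious factors should be extracted. In a large cross-section, each extreme day creates its own principal component. Removing $k$ surplus components therefore has nearly the same effect on the residuals as deleting the $k$ most extreme days.

We make three contributions. First, we prove entrywise consistency of the residual covariance matrix with a diverging surplus. No moments, mixing or eigenvalue gap at the cutoff are assumed. The bound carries over to the precision matrix, the weights and the out-of-sample risk. Second, we prove a matching lower bound that no choice of penalty can avoid. Third, we give a rule that selects the best number of components without knowledge of the tails, and we show that the usual information criterion already selects a surplus.

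The paper is organized as follows. Section 2 describes the portfolio problem and Section 3 the estimator. Section 4 contains the upper and lower bounds. Section 5 treats the number of components, and Section 6 concludes. Proofs are in the Supplemental Appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the Frobenius and entrywise maximum norms. The vector of ones is $\iota$, and $\ell=\log p$. Eigenvalues are in decreasing order. Positive constants $c,C$ depend only on $K$ and $C_0$ below, and in Section 5 also on $\nu$ and the bounds on $p/T$. In a hypothesis, $c$ is sufficiently small and $C$ sufficiently large.

## 2 Optimal Portfolio Allocation

We observe $p$ assets over $T$ periods. The $p\times T$ matrix of returns is
$$
\mathbf m\iota'+(BF+E)\Psi. \tag{2.1}
$$
Here $B$ is $p\times K$ with $K\ge1$ fixed, $F$ has independent $N(0,1)$ entries, and $E$ has independent $N(0,\Sigma_\varepsilon)$ columns. The $T\times T$ matrix $\Psi$ is unknown, and $F,E,\Psi$ are independent.

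Taking $\Psi=\operatorname{diag}(\xi_1,\dots,\xi_T)$ gives the Gaussian scale mixtures, including multivariate Student and Cauchy returns. Taking $\Psi$ upper triangular with unit entries gives random walks.

Let $\Sigma=BB'+\Sigma_\varepsilon$, $\Theta=\Sigma^{-1}$ and $\Theta_\varepsilon=\Sigma_\varepsilon^{-1}$. Let $s$ be the number of nonzero off-diagonal entries of $\Theta_\varepsilon$. The global minimum-variance weights and the excess risk of an estimate $\widehat w$ are
$$
w=\frac{\Theta\iota}{\iota'\Theta\iota},\qquad \mathcal E=\frac{\widehat w'\Sigma\widehat w}{w'\Sigma w}-1 .
$$
For scale mixtures, the centered out-of-sample return of $\widehat w$ is $(\widehat w'\Sigma\widehat w)^{1/2}$ times a variable whose law does not depend on $\widehat w$. Thus $1+\mathcal E$ is a ratio of squared quantiles, and of variances when these exist.

## 3 Factor Graphical Lasso with Surplus Components

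Let $S$ be the sample covariance matrix of the demeaned returns. Fix a number of components $R=K+k$, where $k\ge0$ is the *surplus*. Let $L$ be the sum of the $R$ leading terms in the spectral decomposition of $S$. Put $\widehat\Sigma_\varepsilon=S-L$ and $\widehat d_i^{\,2}=\widehat\Sigma_{\varepsilon,ii}$. The FGL estimators are
$$
\widehat\Theta_\varepsilon=\arg\min_{\Omega\succ0}\ \operatorname{tr}(\widehat\Sigma_\varepsilon\Omega)-\log\det\Omega+\lambda\sum_{i\ne j}\widehat d_i\widehat d_j|\Omega_{ij}|,
$$
$$
\widehat\Theta=(L+\widehat\Theta_\varepsilon^{-1})^{-1},\qquad \widehat w=\widehat\Theta\iota/\iota'\widehat\Theta\iota .
$$
The scale of $\Sigma$ is not identified in (2.1) and does not affect $w$. We therefore use the loss
$$
\mathcal L=\inf_{t>0}\|t\widehat\Theta_\varepsilon-\Theta_\varepsilon\|+\sqrt p\,\|\widehat w-w\| .
$$
Its second term dominates $\|\widehat w-w\|_1$.

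Section 4 treats $R$ as given. Section 5 studies the following choice, in which $\widehat\Lambda_j$ are the eigenvalues of $S$.

**Procedure 1.**

1. Let $R_0$ be the smallest $j\ge1$ with $\sum_{i>j}\widehat\Lambda_i\ge\sqrt p\,\widehat\Lambda_{j+1}$.
2. Draw $\zeta$ uniformly from $[1,2]$, and let $\widehat R$ be the number of eigenvalues above $\zeta\widehat\Lambda_{R_0+1}$.
3. Run FGL with $\widehat R$ components and $\lambda=\ell^2(\widehat R/p)^{1/2}$.

Step 2 keeps the cutoff away from clusters of eigenvalues.

## 4 Asymptotic Properties

All statements in this section are conditional on $\Psi$.

### 4.1 Assumptions

Let $H=I-\iota\iota'/T$, and let $a_1\ge\dots\ge a_T$ be the squared singular values of $\Psi H$. For scale mixtures they interlace the ordered $\xi_t^2$. Define
$$
\bar a=\frac1T\sum_{t>k}a_t,\qquad \rho=\rho_R=\frac{\sum_{t>k}a_t}{a_{k+1}},\qquad
\omega=\ell\Big(\frac{\sqrt R}{\rho}+\sqrt{\frac Rp}\Big)+\frac\rho p .
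$$

**(A.1)** The eigenvalues of $\Sigma_\varepsilon$ and $B'B/p$ lie in $[1/C_0,C_0]$, and $\|B\|_{\max}\le C_0$.

**(A.2)** $\iota'\Theta\iota\ge p/C_0$.

**(A.3)** $2R\le T$, $\ a_{2R}\ge a_{k+1}/C_0>0$, and $\sum_{t>k}a_t^2\le C_0Ra_{k+1}^2$.

**(A.4)** $\#\{t:|a_t-x|\le hx\}\le C_0(hR+\ell)$ for all $x\in[a_{R+1},a_{k+1}]$ and $0<h\le1/2$.

Assumption (A.1) is the usual pervasiveness condition. Assumption (A.2) says that a fully invested portfolio can hedge the factors. Assumption (A.3) places no restriction on the size of $a_1,\dots,a_k$. The spacing condition (A.4) allows relative gaps of order $1/R$, and Procedure 1 does not need it.

The quantity $\rho$ is an effective rank of the kind used by Bartlett et al. (2020). By (A.3), $\rho\le\sqrt{C_0RT}$, so the last term of $\omega$ is redundant when $T=O(p)$.

### 4.2 Convergence of the Residual Covariance Matrix

**Theorem 1.** *Assume (A.1), (A.3), (A.4) and $\omega\le c$. With probability at least $1-Cp^{-2}$,*
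$$
\|\widehat\Sigma_\varepsilon/\bar a-\Sigma_\varepsilon\|_{\max}\le C\omega .
$$

The term $\sqrt R/\rho$ has the order of $(\sum_{t>k}a_t^2)^{1/2}/\sum_{t>k}a_t$. This is the sampling error of an oracle who observes the idiosyncratic returns and deletes the $k$ most extreme days.

### 4.3 Convergence of the Precision Matrix and Portfolio Weights

**Theorem 2.** *Under the assumptions of Theorem 1, fix a unit vector $v$. With probability at least $1-Cp^{-2}$, the following hold for all $\lambda\ge C\omega$ such that $\Delta:=\omega+\sqrt s\lambda\le c$:*

*(a) $\|\bar a\widehat\Theta_\varepsilon-\Theta_\varepsilon\|\le C\Delta$;*

*(b) $\|(\bar a\widehat\Theta-\Theta)v\|\le C\Delta$;*

*(c) if (A.2) holds, then $\mathcal L\le C\Delta$.*

Part (b) cannot be made uniform in $v$ when $k\ge1$. Indeed, $\bar a\widehat\Theta$ has $R$ eigenvalues of size $O(\rho/p)$, whereas $\Theta$ has only $K$ small eigenvalues. The weights are therefore consistent although $\widehat\Theta$ is inconsistent in spectral norm.

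### 4.4 Implications for Portfolio Risk

**Theorem 3.** *Under the assumptions of Theorem 2(c), with probability at least $1-Cp^{-2}$ and for the same $\lambda$,*
$$
\mathcal E\le C\Delta^2\Big(1+\frac{p(R+\ell)}{\rho^2}\Big)+C\,\frac{R+\ell}{\rho}.
$$

This bounds the risk that the investor actually bears. Theorem 5 of Lee and Seregina (2020) concerns the estimated risk $\widehat w'\widehat\Theta^{-1}\widehat w$.

### 4.5 Lower Bounds

Call a penalty rule *sign-invariant* if it is a positive function of $S$ that does not change when the returns of some assets are multiplied by $-1$. Deterministic penalties and the BIC choice are sign-invariant.

**Theorem 4.** *Let $K=1$ and $\Sigma_\varepsilon=I$, and let half of the loadings equal one and the rest zero. Assume (A.3), $p\ge C$ and $\rho\le c\sqrt{Rp}$. Let $\kappa$ be the condition number of $\widehat\Theta_\varepsilon$. For every sign-invariant penalty rule, each of the following holds with probability at least $1/3$:*
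$$
\mathcal L\ge c\Big(\frac{\sqrt R}\rho+\sqrt{\frac Rp}\Big),\qquad\qquad 1+\mathcal E\ge \frac{c\,pR^2}{\kappa^2\rho^4}.
$$

This model satisfies (A.1) and (A.2), and the first bound matches Theorem 2 up to the factor $\ell$. Its first term is the noise left after trimming. Its second term is the cost of hedging $k$ directions that carry no factor risk. The two balance when $\rho\asymp\sqrt p$, which is the target of Step 1 in Procedure 1.

## 5 The Number of Components

We say that $\Psi$ has *index* $\nu$ if
$$
a_t/a_1\le C_0t^{-2/\nu}\ \text{ for all }t,\qquad a_t/a_1\ge C_0^{-1}t^{-2/\nu}\ \text{ for }t\le T/C_0 .
$$
The singular vectors of $\Psi$ are arbitrary. For $\nu<4$ and $K\le R\le cT$, summation shows that (A.3) holds with a larger constant. It also gives the following orders, where $R_*$ solves $\rho_R\asymp\sqrt T$:
$$
\rho_R\asymp\begin{cases}R,\\ R\log(T/R),\\ R^{2/\nu}T^{1-2/\nu},\end{cases}\qquad
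R_*=\begin{cases}\sqrt T,&\nu<2,\\ \sqrt T/\log T,&\nu=2,\\ T^{1-\nu/4},&2<\nu<4.\end{cases}\tag{5.1}
$$

**Proposition 1.** *Let $\log T=O(\ell)$. For every $\eta>0$ there is a $C_0$ such that each statement below holds with probability at least $1-\eta$ for large $T$.*

*(a) Independent Student returns with $\nu<4$ degrees of freedom have index $\nu$ and satisfy (A.4) for $K\le R\le cT$.*

*(b) Random walks have index $1$ and satisfy (A.4) in the same range.*

*(c) Let the $\xi_t$ be i.i.d. from any fixed law for which $\log\xi_t$ has a bounded density. Then (A.3) and (A.4) hold at $R=\lfloor T/4\rfloor$, with $\rho\asymp T$.*

Part (c) has no tail condition at all. It gives $\omega\asymp\ell(T^{-1/2}+\sqrt{T/p})$, which is the Gaussian rate up to a logarithm when $p\ge T^2$.

**Theorem 5.** *Let $p\asymp T$, and let $\Psi$ have index $\nu\in(0,4)$.*

*(a) Assume (A.1), (A.2) and $(1+s)\ell^4R_*/p\to0$. Then Procedure 1 gives*
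$$
\mathcal L=O_P\Big(\ell^2\sqrt{\frac{(1+s)R_*}{p}}\Big),\qquad \mathcal E=O_P\Big(\frac{(1+s)\ell^4R_*^2}{p}+\frac{R_*}{\sqrt p}\Big).
$$

*(b) In the model of Theorem 4, take any deterministic $1\le R=o(T)$ and any sign-invariant penalty rule. For large $T$, $\mathcal L\ge c\sqrt{R_*/p}$ with probability at least $1/3$.*

The table collects the consequences of Theorems 2–5 for bounded $s$, omitting logarithms. Lower bounds are in the sense of Theorem 4, and those for $\mathcal E$ suppose that $\kappa$ is at most polylogarithmic.

| | $\nu<2$ | $2<\nu<8/3$ | $8/3<\nu<4$ |
|---|---|---|---|
| $\mathcal L$ with $R=K$ | does not vanish | $T^{2/\nu-1}$ | $T^{2/\nu-1}$ |
| $\mathcal L$ with Procedure 1 | $T^{-1/4}$ | $T^{-\nu/8}$ | $T^{-\nu/8}$ |
| $\mathcal E$ with $R=K$ | at least $T$ | $T^{8/\nu-3}\to\infty$ | $\to0$ |
| $\mathcal E$ with Procedure 1 | at most polylogarithmic | $\to0$ | $\to0$ |

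For $2<\nu<4$ the gain in the exponent of $\mathcal L$ is $(4-\nu)^2/(8\nu)$. The true number of factors is thus polynomially suboptimal for every $\nu<4$. The simulation of Lee and Seregina, at $\nu=4.2$, lies just outside this range.

Their implementation follows Bai and Ng (2002) in choosing
$$
\widehat K=\arg\min_{1\le j\le K_{\max}}\ \log\sum_{i>j}\widehat\Lambda_i+j\,g_{p,T},
$$
and it requires $K_{\max}g_{p,T}\to0$.

**Theorem 6.** *Assume (A.1), and (A.3) at $R=K_{\max}\ge K$. If $\rho+\ell\le cp$ and $\rho\,g_{p,T}\le c$, then $\widehat K=K_{\max}$ with probability at least $1-Cp^{-2}$.*

For Student returns with $\nu<2$, and for random walks, $\rho\asymp K_{\max}$. The condition on $g_{p,T}$ is then the one they already impose. Suppose that $p\asymp T$, $s$ is bounded, $\ell^2\ll K_{\max}\ll p/\ell^2$ and $\lambda=C\omega$. By Theorem 2, FGL with $\widehat K$ is consistent. By Theorem 4, it can be inconsistent if $\widehat K$ is replaced by the true $K$.

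## 6 Conclusion

The Factor Graphical Lasso tolerates arbitrarily heavy polynomial tails, and unit roots, provided that it extracts too many factors. When $p\asymp T$, the best choice leaves a residual spectrum of effective rank $\sqrt p$.

The results have three limitations. They use the separable Gaussian structure in (2.1). The lower bounds concern FGL rather than all estimators, and a robust method can converge faster when returns are known to be i.i.d. elliptical. Finally, for $\nu\le2$ we bound the excess risk by a power of $\log p$, and we leave open whether it can be made to vanish.

## References

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.

Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. arXiv:1811.00306.

Bartlett, P., Long, P., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS* 117.

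Boole, G. (1857). On the comparison of transcendents, with certain applications to the theory of definite integrals. *Phil. Trans. R. Soc.* 147.

Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

Davis, C. and Kahan, W. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *JASA* 117.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *JRSS B* 75.

Fan, J., Liu, H. and Wang, W. (2018). Large covariance estimation through elliptical factor models. *Ann. Statist.* 46.

Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

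Goldberg, L., Papanicolaou, A. and Shkolnik, A. (2022). The dispersion bias. *SIAM J. Financial Math.* 13.

He, Y., Kong, X., Yu, L. and Zhang, X. (2022). Large-dimensional factor analysis without moment constraints. *JBES* 40.

Hu, J., Xie, J., Zhang, Y. and Zhou, W. (2025). The spurious factor dilemma: robust inference in heavy-tailed elliptical factor models. arXiv:2506.05116.

Jirak, M. and Wahl, M. (2020). Perturbation bounds for eigenspaces under a relative gap condition. *Proc. AMS* 148.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Lee, T.-H. and Seregina, E. (2020). Optimal portfolio using Factor Graphical Lasso. arXiv:2011.00435.

Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.

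Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83.

Onatski, A. and Wang, C. (2021). Spurious factor analysis. *Econometrica* 89.

Rothman, A., Bickel, P., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Statist.* 2.

Shah, R., Frot, B., Thanei, G.-A. and Meinshausen, N. (2020). Right singular vector projection graphs. *JRSS B* 82.

Shorack, G. and Wellner, J. (1986). *Empirical Processes with Applications to Statistics.* Wiley.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* 42.

# Supplemental Appendix: Proofs of the Theorems

## S.1 Preliminaries

Write $\Psi H=O_1DO_2$, with $O_1,O_2$ orthogonal and $D^2=\operatorname{diag}(a_t)$. The pair $(FO_1,EO_1)$ has the law of $(F,E)$, and FGL is a scale-equivariant function of $S$. After dividing $S$ by $\bar a$, we may therefore assume
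$$
S=XX',\qquad X=(BF+E)D,\qquad \sum_{t>k}a_t=1,
$$
and drop $\bar a$ from the statements. Put $a=a_{k+1}=1/\rho$ and $\delta=\sqrt{(\rho+\ell)/p}$. By (A.3), $R\le C_0\rho$. If $\omega\le c$, then also $\ell\le c\rho$ and $\delta^2\le2\rho/p\le 2c$.

Let the columns of $U$ be an orthonormal basis for the range of $B$, and let $Q=I-UU'$. Let $D_1$ be $D$ with its first $k$ diagonal entries set to zero. With $\bar\sigma=\operatorname{tr}\Sigma_\varepsilon/p$, define
$$
M=X'X/p,\qquad M_0=D(\bar\sigma I+F'B'BF/p)D .
$$
Their eigenvalues are $\widehat\mu_j$ and $\mu_j$, extended by zeros.

Let $\Pi$ and $\Pi_0$ project onto the eigenvectors of $M$ and $M_0$ with index greater than $R$. Put $\bar\Pi=I-\Pi$, and let $\widehat P$ project onto the range of $L$. Then $\widehat\Sigma_\varepsilon=X\Pi X'$ and $L=X\bar\Pi X'$.

Interlacing gives $\mu_j\ge\bar\sigma a_j$, and $\mu_j\le\bar\sigma a_{j-K}$ for $j>K$. Together with (A.3), this yields
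$$
\mu_{R+1}\asymp\mu_{2R}\asymp a,\qquad \#\{j:\mu_j\ge\mu_{R+1}/8\}\le CR. \tag{S.1}
$$

Let $g$ be a standard Gaussian vector and $J\succeq0$. By Laurent and Massart (2000), with probability at least $1-2p^{-5}$,
$$
|g'Jg-\operatorname{tr}J|\le C(\|J\|_F\sqrt\ell+\|J\|\ell),\qquad g'Jg\le C(\operatorname{tr}J+\|J\|\ell). \tag{S.2}
$$
Moreover, $\mathbb Ee^{-tg'Jg}\le(1+2t\operatorname{tr}J)^{-1/2}$ for $t>0$, so Markov's inequality gives
$$
\Pr(g'Jg<\eta\operatorname{tr}J)\le\sqrt{e\eta}. \tag{S.3}
$$

## S.2 Lemmas for Theorem 1

**Lemma 1.** *Assume (A.1), (A.3) and $\delta\le c$. Let $\widetilde D=D(D^2+aI)^{-1/2}$. With probability at least $1-Cp^{-2}$:*

*(a) $\|\widetilde D(E'E/p-\bar\sigma I)\widetilde D\|\le C\delta$ and $\|U'E\widetilde D\|\le C\delta\sqrt p$;*

*(b) $\pm(M-M_0)\preceq C\delta(M_0+aI)$;*

*(c) $\widehat\mu_{R+1}\asymp a$ and $\sum_{j>R}\widehat\mu_j\asymp1$.*

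*Proof.* (a) We have $\|\widetilde D\|\le1$ and $\operatorname{tr}\widetilde D^2\le k+\rho\le C\rho$. Write $\widetilde DE'E\widetilde D=\sum_i\sigma_ih_ih_i'$, where $\sigma_i$ are the eigenvalues of $\Sigma_\varepsilon$ and the $h_i$ are i.i.d. $N(0,\widetilde D^2)$. By Koltchinskii and Lounici (2017), for $t\ge1$ and with probability at least $1-e^{-t}$,
$$
\Big\|\sum_{i\le j}(h_ih_i'-\widetilde D^2)\Big\|\le C\Big(\sqrt{j(\operatorname{tr}\widetilde D^2+t)}+\operatorname{tr}\widetilde D^2+t\Big).
$$
Take $t=3\ell$ and a union bound over $j\le p$, and sum by parts against the monotone sequence $\sigma_i$. This proves the first bound. The second follows from (S.2) applied to $\|U'E\widetilde D\|_F^2$.

(b) We have
$$
x'(M-M_0)x=x'D(E'E/p-\bar\sigma I)Dx+2(BFDx)'UU'EDx/p .
$$
Now use (a), $\|BFDx\|^2\le p\,x'M_0x$ and $\bar\sigma D^2\preceq M_0$.

(c) By (b) and (S.1), $\widehat\mu_{R+1}\asymp\widehat\mu_{2R}\asymp a$. In particular, the sum is at least $cR/\rho$.

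The singular values of $X$ dominate those of $QED_1$. We have $\|QED_1\|_F^2\ge cp$ by (S.2), and $\|ED_1\|^2\le Cpa$ by (a). The sum is therefore also at least $c-CR/\rho$. The two bounds together give a constant lower bound.

Finally, $X-ED_1$ has rank at most $R$, so the sum is at most $\|ED_1\|_F^2/p\le C$. ∎

The next lemma compares spectral projections without a gap. Away from the cutoff it uses the Sylvester equation of Davis and Kahan (1970) in relative form (compare Jirak and Wahl, 2020). Near the cutoff it uses smoothing by the resolvent.

**Lemma 2.** *Let $\tau>0$, $0<\epsilon\le1/100$ and $N=(M_0+\tau I)^{1/2}$. Suppose that $\pm(M-M_0)\preceq\epsilon N^2$ and*
$$
\mu_{R+1}\le(1+3\epsilon)\tau,\qquad\mu_R\ge(1-3\epsilon)\tau. \tag{S.4}
$$
*Let $P_-,P_\circ,P_+$ be the spectral projections of $M_0$ for $[0,\tau/4)$, $[\tau/4,4\tau]$ and $(4\tau,\infty)$, and split $x=x_-+x_\circ+x_+$ accordingly. Put $\psi_\tau(\mu)=\epsilon\tau/(|\mu-\tau|+\epsilon\tau)$ and*
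$$
\alpha=\|x_-\|,\qquad\beta=\sqrt\tau\,\|N^{-1}(x_\circ+x_+)\|,\qquad\gamma=x_\circ'\psi_\tau(M_0)x_\circ .
$$
*Then, with $M^+$ denoting the pseudoinverse:*

*(a) $\|M\Pi\|\le2\tau$ and $\|\Pi N\|^2\le3\tau$;*

*(b) $\tau\,x'M^+\bar\Pi x\le C(\epsilon^2\alpha^2+\beta^2)$;*

*(c) $|x'(\Pi-\Pi_0)x|\le C(\epsilon^2\alpha^2+\epsilon\alpha\beta+\epsilon\beta^2+\gamma)$.*

*Proof.* We have $(1-\epsilon)N^2\preceq M+\tau I\preceq(1+\epsilon)N^2$. Hence
$$
\widehat\mu_{R+1}\le(1+6\epsilon)\tau,\qquad\widehat\mu_R\ge(1-6\epsilon)\tau. \tag{S.5}
$$
This gives (a), and also $\|M^+\bar\Pi\|\le2/\tau$ and $\|(M^+\bar\Pi)^{1/2}N\|\le2$.

Write $M-M_0=N\Xi N$ with $\|\Xi\|\le\epsilon$. The matrices $Z_+=\Pi NP_+$ and $Z_-=\bar\Pi P_-$ satisfy
$$
Z_+=(M\Pi)Z_+(M_0^+P_+)-\Pi N\Xi N^2M_0^+P_+,
$$
$$
Z_-=(M^+\bar\Pi)Z_-(M_0P_-)+M^+\bar\Pi N\Xi NP_- .
$$
In each equation the first term on the right has at most half the norm of the left side. Therefore $\|Z_+\|\le C\epsilon\sqrt\tau$ and $\|Z_-\|\le C\epsilon$, so
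$$
\|\Pi x_+\|\le C\epsilon\beta,\qquad\|\bar\Pi x_-\|\le C\epsilon\alpha. \tag{S.6}
$$
Applying $(M^+\bar\Pi)^{1/2}$ separately to $x_-$ and to $x_\circ+x_+$ proves (b).

For (c), expand
$$
x'(\Pi-\Pi_0)x=x_\circ'(\Pi-\Pi_0)x_\circ-\|\bar\Pi x_-\|^2-2x_-'\bar\Pi x_\circ+2(x_-+x_\circ)'\Pi x_++\|\Pi x_+\|^2 .
$$
By (S.6) and $\|x_\circ\|\le\sqrt5\beta$, it remains to bound the first term by $C\gamma$.

Let $z=\tau+i\eta$ with $\eta\ge\eta_0=8\epsilon\tau$, and put $G=(M-z)^{-1}$ and $G_0=(M_0-z)^{-1}$. Then $\|NG_0N\|\le1+2\tau/\eta\le1/(2\epsilon)$. The resolvent identity $NG=NG_0-NG_0N\Xi NG$ gives
$$
\|NGx_\circ\|\le2\|NG_0x_\circ\|\le2\sqrt{5\tau}\,\|G_0x_\circ\| .
$$
Consequently,
$$
\|Gx_\circ\|\le C\|G_0x_\circ\|,\qquad|x_\circ'(G-G_0)x_\circ|\le C\eta_0\|G_0x_\circ\|^2. \tag{S.7}
$$
Direct integration shows that
$$
\phi(\mu):=\frac12-\frac1\pi\int_{\eta_0}^\infty\operatorname{Re}\frac{1}{\mu-z}\,d\eta=\frac12-\frac1\pi\arctan\frac{\mu-\tau}{\eta_0},\qquad
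\eta_0\int_{\eta_0}^\infty\frac{d\eta}{|\mu-z|^2}\asymp\psi_\tau(\mu).
$$
By (S.5), $|1\{j>R\}-\phi(\widehat\mu_j)|\le C\psi_\tau(\widehat\mu_j)$. By (S.4), the same holds for $\mu_j$.

Now write $\Pi-\Pi_0$ as the sum of $\Pi-\phi(M)$, $\phi(M)-\phi(M_0)$ and $\phi(M_0)-\Pi_0$. By (S.7), the quadratic form of each at $x_\circ$ is at most $C\eta_0\int_{\eta_0}^\infty\|G_0x_\circ\|^2d\eta\le C\gamma$ in absolute value. ∎

From now on $\epsilon=C\delta$, with $C$ chosen so that Lemma 1(b) gives $\pm(M-M_0)\preceq\epsilon(M_0+\tau I)$ for all $\tau\ge\mu_{R+1}/2$.

**Lemma 3.** *Assume (A.1), (A.3) and $\omega\le c$. Let $V=FD_1^2F'$ and $\Gamma=D_1F'V^{-1}$. With probability at least $1-Cp^{-2}$, we have $\|\Gamma\|^2=\|V^{-1}\|\le2$ and*
$$
\|D_1^2F'\|_F\le\frac{C\sqrt{R+\ell}}\rho,\qquad\|\Pi\Gamma\|\le C\sqrt{\frac{R+\ell}\rho},\qquad\|B-X\bar\Pi\Gamma\|\le\frac{C\sqrt{p(R+\ell)}}\rho .
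$$

*Proof.* By (S.2) and (A.3), $\|V-I\|\le C\omega$ and the first displayed bound holds.

Use Lemma 2(a) with $\tau=\mu_{R+1}$. Both $D^2$ and $DF'FD$ are bounded by $CN^2$, so $\|\Pi D\|+\|\Pi DF'\|\le C\sqrt a$. The first $k$ columns of $F$ have norm at most $C\sqrt{R+\ell}$. Writing $D_1=D-(D-D_1)$ gives the second bound.

Finally,
$$
B-X\bar\Pi\Gamma=X\Pi\Gamma-ED_1^2F'V^{-1}.
$$
Here $\|X\Pi\|\le C\sqrt{p/\rho}$. Conditionally on $F$, (S.2) gives $\|ED_1^2F'\|_F\le C\sqrt p\,\|D_1^2F'\|_F$. ∎

## S.3 Proof of Theorem 1

Call $\tau$ *admissible* if $\tau\in[\mu_{R+1}/2,4\mu_{R+1}]$ and (S.4) holds. Define
$$
\chi_R=\min_{\tau\text{ admissible}}\ \sum_{j:\,\mu_j\ge\mu_{R+1}/8}\psi_\tau(\mu_j),
$$
and let $\tau$ be the smallest minimizer. Both depend only on $F$, and $\chi_R\le CR$ by (S.1). We first prove, without (A.4), that
$$
\|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon\|_{\max}\le C(\omega+\chi_R/\rho). \tag{S.8}
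$$

Fix $u$ with $B'u=0$ and $\|u\|\le C$. Then $x=X'u=(u'\Sigma_\varepsilon u)^{1/2}Dg$, where $g$ is standard Gaussian and independent of $F$. For $J\succeq0$, the matrix $DJD$ has the same nonzero eigenvalues as $J^{1/2}D^2J^{1/2}\preceq J^{1/2}M_0J^{1/2}/\bar\sigma$. Conditionally on $F$, (S.1) and (S.2) thus give
$$
\alpha^2\le C,\qquad\beta^2\le C(R+\ell)/\rho,\qquad\gamma\le C(\chi_R+\ell)/\rho. \tag{S.9}
$$
By Lemma 2(c), $|x'(\Pi-\Pi_0)x|\le C(\omega+\chi_R/\rho)$.

The same comparison shows that the $j$th eigenvalue of $D\Pi_0D$ is at most $a_{k+j}$. Its trace is at least $\sum_{t>R}a_t\ge1-K/\rho$. Hence (S.2) and (A.3) give $|x'\Pi_0x-u'\Sigma_\varepsilon u|\le C\omega$. We conclude that
$$
|u'(\widehat\Sigma_\varepsilon-\Sigma_\varepsilon)u|\le C(\omega+\chi_R/\rho),\qquad \|\Pi x\|\le C. \tag{S.10}
$$

Apply (S.10) to $u=Q(e_i\pm e_j)$ for all $i,j$, where $e_i$ are the coordinate vectors. A union bound and polarization give the bound in (S.8) for $Q(\widehat\Sigma_\varepsilon-\Sigma_\varepsilon)Q$.

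It remains to remove $Q$. By (A.1), $\|U'e_i\|\le C/\sqrt p$, so $\|Q\Sigma_\varepsilon Q-\Sigma_\varepsilon\|_{\max}\le C/\sqrt p$. Lemma 3 gives $\|(I-\widehat P)U\|\le C\omega$. Since $X\Pi=(I-\widehat P)X\Pi$,
$$
\|e_i'UU'X\Pi\|\le Cp^{-1/2}\,\omega\,\|X\Pi\|\le C\omega .
$$
This proves (S.8).

Now assume (A.4), and use the admissible value $\tau=\mu_{R+1}$. By interlacing, at most $K+C_0(hR+\ell)$ of the $\mu_j$ lie within $h\tau$ of $\tau$ when $h\le1/2$. Sum over $h=\epsilon,2\epsilon,4\epsilon,\dots$, and use (S.1) for the remaining eigenvalues. This gives $\chi_R\le C\ell(1+\delta R)$. Since $\delta R/\rho\le C\sqrt{R/p}$, we have $\chi_R/\rho\le C\omega$. ∎

## S.4 Proof of Theorem 2

(a) We follow Rothman et al. (2008). Let $\widehat{\mathcal C}$ and $\mathcal C$ be the correlation matrices of $\widehat\Sigma_\varepsilon$ and $\Sigma_\varepsilon$. Their diagonals agree, and $\|\widehat{\mathcal C}-\mathcal C\|_{\max}\le\lambda$ by Theorem 1.

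The matrix $\widehat\Omega=(\widehat d_i\widehat d_j\widehat\Theta_{\varepsilon,ij})$ minimizes $\operatorname{tr}(\widehat{\mathcal C}\Omega)-\log\det\Omega+\lambda\sum_{i\ne j}|\Omega_{ij}|$. For $\|Y\|_F\le c$, moving from $\mathcal C^{-1}$ to $\mathcal C^{-1}+Y$ increases this objective by at least
$$
c\|Y\|_F^2-2\lambda\sum_{i\ne j,\ \Theta_{\varepsilon,ij}\neq0}|Y_{ij}|\ \ge\ c\|Y\|_F^2-2\lambda\sqrt s\,\|Y\|_F .
$$
By convexity, $\|\widehat\Omega-\mathcal C^{-1}\|_F\le C\sqrt s\lambda$. Undoing the scaling adds an error of at most $C\omega$.

(b) Put $W=\widehat\Theta_\varepsilon^{-1}$. By (a), $\|W-\Sigma_\varepsilon\|\le C\Delta$ and $\|\widehat\Theta\|\le C$. Since $L\preceq\widehat\Theta^{-1}$, we have $\|\widehat\Theta^{1/2}X\bar\Pi\|\le1$. Lemma 3 then gives
$$
\|\widehat\Theta^{1/2}B\|\le C\Lambda,\qquad\Lambda:=1+\sqrt{p(R+\ell)}/\rho\le C\omega\sqrt p. \tag{S.11}
$$

Let $h=(B'\Theta_\varepsilon B)^{-1}B'\Theta_\varepsilon v$ and $u=\Theta_\varepsilon(v-Bh)$. Then $v=\Sigma_\varepsilon u+Bh$, with $B'u=0$, $\|u\|\le C$ and $\|h\|\le C/\sqrt p$. With $x=X'u$, Lemma 2(b) and (S.9) give
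$$
\|\widehat Pu\|^2=x'M^+\bar\Pi x/p\le C\big(\rho^2/p^2+(R+\ell)/p\big)\le C\omega^2 .
$$
Hence $r:=(\Sigma_\varepsilon-W)u+W\widehat Pu$ has norm at most $C\Delta$. Because $L(I-\widehat P)=0$ and $\Sigma u=\Sigma_\varepsilon u$,
$$
\widehat\Theta v=u-\widehat Pu+\widehat\Theta r+\widehat\Theta Bh,\qquad\Theta v=u+\Theta Bh. \tag{S.12}
$$
Part (b) follows from (S.11) and $B'\Theta B\preceq I$.

(c) Take $v=\iota/\sqrt p$. Then $\sqrt p\,\widehat w=\widehat\Theta v/v'\widehat\Theta v$, and $v'\Theta v\ge1/C_0$ by (A.2). Now apply (a) and (b). ∎

## S.5 Proof of Theorem 3

Keep $v=\iota/\sqrt p$. Since $\Sigma w$ is proportional to $\iota$,
$$
\mathcal E=(\iota'\Theta\iota)\,(\widehat w-w)'\Sigma(\widehat w-w)\le C\big(\Delta^2+\|B'\widehat\Theta v\|^2+\|B'\Theta v\|^2\big).
$$
By (S.11) and (S.12), $\|B'\Theta v\|\le C/\sqrt p$ and $\|B'\widehat\Theta v\|\le\|B'\widehat Pu\|+C\Lambda\Delta$. Next,
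$$
B'\widehat Pu=(B-X\bar\Pi\Gamma)'\widehat Pu+\Gamma'x-(\Pi\Gamma)'\Pi x .
$$
The first term is at most $C\Lambda\omega$. Given $F$, the vector $\Gamma'x=V^{-1}FD_1^2E'u$ is Gaussian, so Lemma 3 and (S.2) bound it by $C\sqrt{\ell(R+\ell)}/\rho\le C\omega$. The last term is at most $C\sqrt{(R+\ell)/\rho}$, by Lemma 3 and (S.10). ∎

**Remark 1.** The proofs of Theorems 2 and 3 use (A.4) only through Theorem 1. Without (A.4), both theorems hold with $\omega$ replaced by $\omega+\chi_R/\rho$.

## S.6 Proof of Theorem 4

The assumptions and $R\le C_0\rho$ make $\delta$ and $R/p$ small. Write $B=b$, $\iota_0=\iota-b$, $w_0=2\iota_0/p$ and $W=\widehat\Theta_\varepsilon^{-1}$. Since $\Theta\iota=\iota_0+b/(1+p/2)$, we have $\sqrt p\|w-w_0\|\le C/p$ and $w'\Sigma w\le2/p$. Note also that $\|W\|\|\widehat\Theta\|\le\kappa$.

**Step 1: the loadings are not fully captured.** We show that, with probability at least $0.9$,
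$$
\pi_*:=\|(I-\widehat P)U\|^2\ge cR/\rho^2. \tag{S.13}
$$

Write $M=M_1+yy'$, where $M_1=X'QX/p$ and $y=X'U/\sqrt p$. The vector $y\sim N(0,(1/2+1/p)D^2)$ is independent of $M_1$. Let $\theta_j,v_j$ be the eigenvalues and eigenvectors of $M_1$. Put $y_j=v_j'y$ and $q(t)=\sum_jy_j^2/(\theta_j-t)$. The Schur complement and determinant formulas give
$$
f(t):=U'(S/p-t)^{-1}U=-\frac1{t(1+q(t))},\qquad1+q(t)=\prod_{j\le T}\frac{\widehat\mu_j-t}{\theta_j-t}.
$$
By interlacing, $f<0$ on each of the disjoint intervals $(\widehat\mu_{j+1},\theta_j)$.

Let $\pi_j$ be the squared inner product of $U$ with the $j$th eigenvector of $S$. Then $f=f_1-f_2$, where
$$
f_1(t)=\sum_{j\le R}\frac{\pi_j}{\widehat\mu_j-t},\qquad f_2(t)=\sum_{j>R}\frac{\pi_j}{t-\widehat\mu_j}.
$$
On the intervals with $j\ge R$ we have $f_2(t)>f_1(t)\ge f_1(-a)$. Boole's (1857) identity states that $\{t:f_2(t)>\eta\}$ has Lebesgue measure $\pi_*/\eta$ for every $\eta>0$. Therefore
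$$
\pi_*\ge f_1(-a)\sum_{j\ge R}(\theta_j-\widehat\mu_{j+1}). \tag{S.14}
$$
The two factors satisfy
$$
f_1(-a)\ge\frac1a\Big(\frac1{1+q(-a)}-\pi_*\Big),\qquad\sum_{j\ge R}(\theta_j-\widehat\mu_{j+1})\ge\frac{\sum_{j\ge R}\theta_jy_j^2}{\sum_{j\ge R}y_j^2}. \tag{S.15}
$$
The first inequality follows from $f_1=f+f_2$. For the second, bound $\sum_{j>R}\widehat\mu_j$ by the trace of $M$ on the $(T-R)$-dimensional space $\operatorname{span}(v_R,\dots,v_T)\cap y^\perp$.

By Lemma 1(a), $\pm(M_1-D^2)\preceq C\delta(D^2+aI)$ with probability at least $1-Cp^{-2}$. Condition on such an $M_1$. Then $\theta_j\asymp v_j'D^2v_j\asymp a$ for $R\le j\le2R$, and $\mathbb E\,q(-a)\le2\operatorname{tr}\widetilde D^2\le C\rho$. By Markov's inequality and (S.3), with probability at least $0.95$,
$$
q(-a)\le C\rho,\qquad\sum_{j\ge R}y_j^2\le(\theta_R+a)\,q(-a)\le C,\qquad\sum_{j\ge R}\theta_jy_j^2\ge cRa^2 .
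$$
If $\pi_*\ge1/(2+2q(-a))$, then $\pi_*\ge c/\rho\ge cR/\rho^2$. Otherwise $f_1(-a)\ge c$, and (S.13) follows from (S.14) and (S.15).

**Step 2: a sign flip.** Let $J=\operatorname{diag}(b-\iota_0)$. The data $JX$ have the same law as $X$. They produce the estimator $J\widehat\Theta J$, with the same $\pi_*$ and $\kappa$. Let $\widehat w^\flat$ be their portfolio. Then
$$
\widehat\Theta(b+\iota_0)=c_+\widehat w,\qquad\widehat\Theta(b-\iota_0)=c_-J\widehat w^\flat,
$$
where $c_\pm=(b\pm\iota_0)'\widehat\Theta(b\pm\iota_0)\le p\|\widehat\Theta\|$.

Put $d=\max(\|\widehat w-w_0\|,\|\widehat w^\flat-w_0\|)$. Since $b'w_0=0$ and $Jw_0=-w_0$,
$$
|c_+-c_-|=4|b'\widehat\Theta\iota_0|=2|b'(c_+\widehat w-c_-J\widehat w^\flat)|\le Cp^{3/2}\|\widehat\Theta\|d .
$$
Adding the two identities now gives $\|\widehat\Theta b\|\le Cp\|\widehat\Theta\|d$. On the other hand, $(I-\widehat P)b=(I-\widehat P)W\widehat\Theta b$. Hence
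$$
\sqrt p\,d\ge c\sqrt{\pi_*}/\kappa. \tag{S.16}
$$

For at least one of the two data sets, $b'\widehat\Theta\iota_0\ge0$. Take that one, and let $z=(I-\widehat P)b$. By the Cauchy–Schwarz inequality,
$$
b'\widehat w\ge\frac{b'\widehat\Theta b}{p\|\widehat\Theta\|}\ge\frac{(b'z)^2}{p\|\widehat\Theta\|\,z'Wz}\ge\frac{\pi_*}{2\kappa}.
$$
Thus $1+\mathcal E\ge p\pi_*^2/(8\kappa^2)$. Unhedged exposure of this kind is the mechanism studied by Goldberg, Papanicolaou and Shkolnik (2022).

The two data sets have the same law, so the risk bound holds with probability at least $0.45$. By (S.16), so does
$$
\sqrt p\,\|\widehat w-w_0\|\ge c\sqrt R/(\kappa\rho). \tag{S.17}
$$

**Step 3: the cost of the surplus.** The law of $\widehat P$ is invariant under rotations that fix $b$, and $k\le\operatorname{tr}(Q\widehat P)\le R$. Represent a random rotation of $\iota_0$ as a normalized Gaussian vector in $b^\perp$. By (S.3) and Markov's inequality, $ck\le\|\widehat P\iota_0\|^2\le CR$ with probability at least $0.9$.

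On this event $z=(I-\widehat P)\iota_0$ satisfies $z'\iota\ge p/4$. Hence
$$
1/\iota'\widehat\Theta\iota\le z'Wz/(z'\iota)^2\le C\|W\|/p .
$$
Since $L\widehat w=\iota/\iota'\widehat\Theta\iota-W\widehat w$ and $\|\widehat w\|\ge p^{-1/2}$, we get $\|L\widehat w\|\le C\|W\|\|\widehat w\|$.

The diagonal is not penalized, so $W$ and $\widehat\Sigma_\varepsilon$ have the same diagonal. Lemma 1(c) then gives $\|W\|\le\kappa\operatorname{tr}W/p\le C\kappa$. It also shows that the nonzero eigenvalues of $L$ exceed $cp/\rho$. Therefore $\|\widehat P\widehat w\|\le C\kappa(\rho/p)\|\widehat w\|$. It follows that either $\sqrt p\|\widehat w-w_0\|\ge1$, or
$$
\sqrt p\,\|\widehat w-w_0\|\ge\sqrt p\,\|\widehat P(\widehat w-w_0)\|\ge c\sqrt{k/p}-C\kappa\rho/p. \tag{S.18}
$$

**Conclusion.** If $\kappa>2$, then $\mathcal L\ge(\kappa-1)/(\kappa+1)>1/3$, and the bound on $\mathcal L$ holds. Suppose $\kappa\le2$. If $\rho\le\sqrt p$, use (S.17). If $\rho>\sqrt p$, the hypothesis $\rho\le c\sqrt{Rp}$ forces $k\ge R/2$ and makes the last term of (S.18) negligible, so use (S.18). In both cases the distance between $w$ and $w_0$ is negligible. ∎

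## S.7 Proof of Proposition 1

(a) Let $b_1\ge\dots\ge b_T$ be the ordered $\xi_t^2$, where $\nu/\xi_t^2\sim\chi^2_\nu$. Interlacing gives $b_{t+1}\le a_t\le b_t$ for $t<T$, and $a_T=0$. The survival function $\bar G$ of $\xi_t^2$ satisfies $\bar G(x)\asymp\min(1,x^{-\nu/2})$ and $x|\bar G'(x)|\le C\bar G(x)$.

The variables $\bar G(b_t)$ are uniform order statistics. With probability at least $1-\eta/2$, they lie in $[t/(C_\eta T),C_\eta t/T]$ for all $t$ (Shorack and Wellner, 1986, Chapter 10). This gives the index.

Apply Bernstein's inequality to the intervals whose endpoints are quantiles of order $j/T$. With probability tending to one, every interval $I$ then contains at most $C(T\Pr(\xi_1^2\in I)+\log T)$ of the $b_t$. For $x\ge a_{R+1}$ and $I=[(1-h)x,(1+h)x]$,
$$
T\Pr(\xi_1^2\in I)\le ChT\bar G(x/2)\le C_\eta' hR .
$$
This gives (A.4).

(b) Let $\nabla$ be the $T\times(T-1)$ differencing matrix. Then $H=\nabla(\nabla'\nabla)^{-1}\nabla'$, and $\Psi\nabla$ has orthonormal columns. The nonzero $a_t$ are therefore the eigenvalues of $(\nabla'\nabla)^{-1}$, namely $a_t=[4\sin^2(\pi t/2T)]^{-1}$ for $t<T$. Thus $a_t\asymp(T/t)^2$, and $a_t/a_{t+1}\ge1+c/t$ for $t\le T/2$. Both claims follow.

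(c) The values $a_{k+1}$ and $a_{2R}$ lie between central order statistics. Their ratio is bounded in probability, which gives (A.3) and $\rho\asymp T$. The interval bound from (a), with $\Pr(\xi_1^2\in I)=O(h)$, gives (A.4). ∎

## S.8 Proofs of Theorems 5 and 6

Put $\widehat\rho_j=\sum_{i>j}\widehat\mu_i/\widehat\mu_{j+1}$. For $j\le R$, Lemma 1(c) gives $\sum_{i>j}\widehat\mu_i\le R\widehat\mu_{j+1}+C$ and $\widehat\mu_{j+1}\ge c/\rho_R$. Hence
$$
\max_{j\le R}\widehat\rho_j\le C\rho_R,\qquad\widehat\rho_R\ge c\rho_R, \tag{S.19}
$$
where the second bound is also from Lemma 1(c).

*Theorem 6.* Passing from $j$ to $j+1\le R$ changes the criterion by
$$
\log(1-1/\widehat\rho_j)+g_{p,T}\le-1/(C\rho)+g_{p,T}<0 .
$$
The minimum is therefore attained at $K_{\max}$. ∎

*Theorem 5(a).* By a union bound, with probability tending to one, Lemma 1 holds for all $K\le R\le\ell R_*$, and Remark 1 applies to all $R\asymp R_*$. By (5.1) and (S.19), $R_0\asymp R_*$. Lemma 1(c) gives $\widehat\mu_{R+1}\asymp a_1R^{-2/\nu}$, so also $\widehat R\asymp R_*$. At $R=\widehat R$ we therefore have
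$$
\rho\asymp\sqrt p,\qquad\epsilon\asymp p^{-1/4},\qquad\omega\asymp\ell\sqrt{R_*/p}.
$$

The cutoff $\tau=\zeta\widehat\mu_{R_0+1}$ satisfies $\widehat\mu_{\widehat R+1}\le\tau<\widehat\mu_{\widehat R}$ and $\tau\le2\widehat\mu_{\widehat R+1}$. By Lemma 1(b), it is admissible for $\widehat R$. So (S.1) gives
$$
\chi_{\widehat R}\le C\sum_{j\le CR_*}\frac{p^{-1/4}\tau}{|\mu_j-\tau|+p^{-1/4}\tau}.
$$
Given $(F,E)$, the average of each summand over $\zeta$ is at most $C\ell p^{-1/4}$. Since $R_*\le C\sqrt p$,
$$
\chi_{\widehat R}/\rho=O_P(\ell R_*p^{-3/4})=O_P(\omega).
$$
Also $\lambda/\omega\asymp\ell\to\infty$. Theorems 2 and 3, in the form of Remark 1, now give the two bounds.

*Theorem 5(b).* By (5.1), $\rho_R=o(\sqrt{Rp})$ when $R=o(T)$, so Theorem 4 applies. Up to constants, $\sqrt R/\rho_R$ decreases in $R$ and $\sqrt{R/p}$ increases. The two have the same order at $R_*$, so their sum is always at least $c\sqrt{R_*/p}$. ∎
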